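# The Horizon Exponent of Convex Multistage Stochastic Programming: A Duality-based Algorithm and Nearly Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulated scenarios are needed to solve a $T$-stage convex stochastic program to a fixed accuracy $\epsilon$ when the cost may couple all stages. For costs with special structure, recent algorithms need a number linear in $T$. We show that in general no bound $C(\epsilon)T^{c}$ with $c$ independent of $\epsilon$ is possible, and we determine the exponent of $T$ up to logarithmic factors. The complexity is $T^{\tilde\Theta(1/\epsilon)}$ for Lipschitz convex costs and $T^{\tilde\Theta(1/\sqrt\epsilon)}$ for smooth or strongly convex costs. It is $T^{\Theta(\log(1/\epsilon))}$ for smooth, strongly convex costs with a fixed, sufficiently large condition number. These exponents are the communication complexities of convex federated learning. Both the algorithm and the hard instances are derived from a dual formulation.

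## 1. Introduction

This paper concerns multistage stochastic programs whose data are arbitrarily dependent and can be accessed only through a conditional simulator. The classical bounds for this model, for sample average approximation [18] and for dynamic stochastic approximation [8], are exponential in the number of stages $T$.

Recently, it was discovered that this growth can be avoided at fixed accuracy. One runs a first-order method on the whole scenario tree, but evaluates only those iterates that affect the current decision. Zhang and Jaillet [21] did this for costs that couple consecutive stages, and Cetin, Chen, and Goldberg [2] did it for packing problems. In both cases the number of simulations per decision is independent of $T$.

Both results use the form of the cost. As explained in [2], the plain recursion for $N$ iterations visits about $T^N$ nodes. The dependence on $T$ is removed there by subsampling a linear sum over the stages, while in [21] each stage has only two neighbors. This leaves the following problem open.

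> *Does convexity alone allow a horizon-independent number of simulations per decision? If not, how does the complexity at fixed accuracy grow with $T$?*

We approach the problem through the idea behind the federated learning algorithm DualFL of Park and Xu [14]. They accelerate a dual problem, in which arbitrary convex client costs interact only through one quadratic term, and then translate the iteration back to primal variables. We regard each scenario as a client and replace the server's average by conditional expectations. We obtain the following results.

- An algorithm, called DualMSP, needs $C(\epsilon)T^{N}$ scenarios, where $N$ is the number of rounds of an accelerated federated method. For nonsmooth convex costs $N=O(1/\epsilon)$, whereas the subgradient recursion has $N=O(1/\epsilon^2)$.
- Every randomized algorithm needs the same exponent, up to logarithmic factors. The hard instances have a dimension per stage that is independent of $T$. Hence the answer to the first question is negative.
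- No algorithm is polynomial in $T$, the dimension, and $1/\epsilon$, even for unconstrained, smooth, strongly convex problems with a bounded condition number.

The lower bound is the main contribution, and it uses the duality in reverse. At a fixed point of DualFL, control variates of mean zero make the common solution optimal for every client separately. We prescribe such control variates first, and then construct a cost that admits all of them.

Section 2 describes the model, and Section 3 states the results for strongly convex costs. Section 4 removes strong convexity, and Section 5 discusses related work. The remaining proofs are in Section 6. Section 7 lists what is left open.

## 2. Problem description

Let $\Omega$ be a finite set of sequences $\omega=(\omega_1,\dots,\omega_T)$, called scenarios, and let $P$ be a probability law on $\Omega$. None of our bounds depends on the size of $\Omega$. At stage $t$, one observes the history $\omega_{<t}=(\omega_1,\dots,\omega_{t-1})$ and chooses $\theta_t$ in a nonempty closed convex set $X_t\subset\mathbb R^d$. The total cost $f(\theta,\omega)$ is convex in $\theta=(\theta_1,\dots,\theta_T)\in\mathbb R^{dT}$.

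We write $|\cdot|$ for the Euclidean norm. Bold symbols denote elements of $\mathcal H=L^2(P;\mathbb R^{dT})$, whose norm is $\|\cdot\|$. An element of $\mathcal H$ is *nonanticipative* if its $t$th block depends only on $\omega_{<t}$ for each $t$. The orthogonal projection onto the nonanticipative elements is
$$(\Pi\boldsymbol\xi)_t=\mathbb E[\xi_t\mid\omega_{<t}].$$
Let $\mathcal A$ be the set of nonanticipative elements with values in $X_1\times\dots\times X_T$. The model problem is
$$\min_{\boldsymbol\theta\in\mathcal A}\big\{E(\boldsymbol\theta):=\mathbb E f(\boldsymbol\theta(\omega),\omega)\big\}.\tag{2.1}$$

An algorithm knows $\Omega$, $f$, and the sets $X_t$, but not $P$. In one *call*, it submits a history $\omega_{<t}$ of positive probability, $1\le t\le T$, and receives an independent scenario from the conditional law. It makes its decisions online along a true scenario drawn from $P$, and it may use randomness and unlimited computation. Its *error* is its expected cost minus the optimal value of (2.1).

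For $L\in(0,\infty]$, we call a function $L$-smooth if its gradient is $L$-Lipschitz; $L=\infty$ imposes no condition. We consider two classes of problems.

- $\mathrm{SC}(G,L,\mu)$: we have $f(\theta,\omega)=g(\theta,\omega)+\frac\mu2|\theta|^2$ with $\mu>0$, and each $g(\cdot,\omega)$ is convex, $G$-Lipschitz, and $L$-smooth.
- $\mathrm{C}(G,L,R)$: each $f(\cdot,\omega)$ is convex, $G$-Lipschitz, and $L$-smooth, and (2.1) has a solution with $\|\boldsymbol\theta^*\|\le R$.

Fix a class and an accuracy $\epsilon>0$. Let $\mathsf S(T)$ be the least worst-case total number of calls with which an algorithm attains error at most $\epsilon$ on all $T$-stage problems of the class, in all dimensions. The *horizon exponent* is
$$\limsup_{T\to\infty}\frac{\log\mathsf S(T)}{\log T}.$$
A horizon-independent number of calls per decision would make this exponent at most $1$.

By scaling, $\mathsf S(T)$ for $\mathrm C(G,\infty,R)$ depends only on $T$ and $GR/\epsilon$. In [21], the Lipschitz constants and diameters of the stages are bounded, and the permitted error is proportional to $T$. Then $G,R=O(\sqrt T)$, so that $GR/\epsilon$ stays bounded as $T\to\infty$, as it does here.

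## 3. Main results

In this section we consider $\mathrm{SC}(G,L,\mu)$, and we set
$$\kappa=\frac L\mu,\qquad\Lambda=\frac G{\sqrt{\mu\epsilon}},\qquad\chi=\min\{\Lambda,\sqrt\kappa\},\qquad\Phi=\chi\log_2\frac{2\Lambda}\chi.$$
We assume $\kappa,\Lambda\ge1$. Thus $\Phi=G/\sqrt{\mu\epsilon}$ for nonsmooth costs, and $\Phi$ has order $\sqrt\kappa\log(1/\epsilon)$ for smooth costs as $\epsilon\to0$.

We state DualMSP as if it were run on every scenario and history. Only a small part of it will be evaluated.

> **Algorithm 1 (DualMSP).** Given integers $N,M\ge1$, set $A_0=0$ and $\hat{\boldsymbol\xi}^{(0)}=\hat{\boldsymbol v}^{(0)}=\bar{\boldsymbol\theta}^{(0)}=\mathbf 0$. For $n=1,\dots,N$:
>
> 1. Let $\alpha_n>0$ solve $\alpha_n^2=(A_{n-1}+\alpha_n)\big(1+\frac{A_{n-1}}{2\kappa}\big)$. Set $A_n=A_{n-1}+\alpha_n$, $\beta_n=\alpha_n/A_n$, and $\nu_n=\mu A_n/2$.
> 2. Set $\hat{\boldsymbol\eta}^{(n)}=(1-\beta_n)\hat{\boldsymbol\xi}^{(n-1)}+\beta_n\hat{\boldsymbol v}^{(n-1)}$.
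> 3. **For each history** $\omega_{<t}$, draw $M$ new conditional scenarios $\omega^1,\dots,\omega^M$ and set
> $$\tilde\eta^{(n)}_t=\frac1M\sum_{i=1}^M\hat\eta^{(n)}_t(\omega^i),\qquad\theta^{(n)}_t=\operatorname{proj}_{X_t}\big(-\tilde\eta_t^{(n)}/\mu\big),\qquad\bar\theta_t^{(n)}=(1-\beta_n)\bar\theta_t^{(n-1)}+\beta_n\theta_t^{(n)}.$$
> 4. **For each scenario** $\omega$, compute an approximation $\hat v^{(n)}(\omega)$ of $v^{(n)}(\omega):=\nu_n(\bar\theta^{(n)}(\omega)-u)$, where $u$ solves the local problem
> $$\min_{u\in\mathbb R^{dT}}\Big\{g(u,\omega)+\frac{\nu_n}2|u-\bar\theta^{(n)}(\omega)|^2\Big\}.\tag{3.1}$$
> 5. Set $\hat{\boldsymbol\xi}^{(n)}=(1-\beta_n)\hat{\boldsymbol\xi}^{(n-1)}+\beta_n\hat{\boldsymbol v}^{(n)}$.
>
> The output is the policy $\bar{\boldsymbol\theta}^{(N)}\in\mathcal A$.

### 3.1. Inexact local solvers

Problem (3.1) is deterministic and needs no simulation. Omitting $n$ and $\omega$, we treat it by the iteration
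$$v_0=0,\qquad v_j=\Big(1-\frac1j\Big)v_{j-1}+\frac1jp_j,\qquad p_j\in\partial g\Big(\bar\theta-\frac{v_{j-1}}\nu\Big),$$
with a fixed selection of subgradients, and we set $\hat v=v_M$.

**Proposition 3.1.** *We have $|\hat v|\le G$ and $|\hat v-v|^2\le4G^2/M$.*

*Proof.* The vector $\hat v$ is an average of subgradients, which gives the first bound. Optimality in (3.1) reads $v\in\partial g(\bar\theta-v/\nu)$. Monotonicity of $\partial g$ therefore yields $\langle p_j-v,v_{j-1}-v\rangle\le0$. Since $j(v_j-v)=(j-1)(v_{j-1}-v)+(p_j-v)$, we get
$$j^2|v_j-v|^2\le(j-1)^2|v_{j-1}-v|^2+4G^2.$$
Summing over $j$ proves the second bound. ∎

Any other deterministic local solver satisfying these two bounds may be used.

### 3.2. Convergence theorem

**Theorem 3.2.** *Let $N=\lceil8\Phi\rceil$ and $M=\lceil10N\Lambda^2\rceil$. On $\mathrm{SC}(G,L,\mu)$, DualMSP has error at most $\epsilon$. Its decisions along the true scenario can be computed online with at most*
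$$(1+MT)^N$$
*calls in total, and with at most $NM$ subgradient evaluations per call.*

The proof is given in Section 6.2. Neither $M$ nor $N$ depends on $T$ or $d$.

### 3.3. Lower complexity bounds

The next theorem shows that the exponent in Theorem 3.2 is optimal up to a factor $O(\log\chi)$.

**Theorem 3.3.** *Suppose that $\chi\ge64$, $K:=\lfloor\Phi/(256\log_2\chi)\rfloor\ge1$, and $T\ge\Phi^2$. Every algorithm with error at most $\epsilon$ on $\mathrm{SC}(G,L,\mu)$ makes, in the worst case, at least*
$$(T/\Phi^2)^K$$
*calls before its first decision. This holds already for unconstrained problems with $d\le\chi^22^{\Phi/256}$.*

**Corollary 3.4.** *Fix $G,L,\mu$ with $4096\le\kappa<\infty$. As $\epsilon\to0$, the horizon exponent of $\mathrm{SC}(G,L,\mu)$ is $\Theta(\log(1/\epsilon))$. No algorithm for this class uses a number of calls polynomial in $T$, $d$, and $1/\epsilon$.*

*Proof.* For small $\epsilon$, we have $\chi=\sqrt\kappa$ and $\Phi=\Theta(\log(1/\epsilon))$. The first claim follows from Theorems 3.2 and 3.3. For the second, take $T=\lceil1/\epsilon\rceil$ in Theorem 3.3. Then $d$ is polynomial in $T$, while the lower bound is $T^{\Omega(\log T)}$. ∎

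Theorem 3.3 follows by scaling from the next proposition. Both are proved in Sections 6.3–6.6.

**Proposition 3.5.** *Let $h\ge32$ be a power of two and $K\ge1$ an integer. Let $J=2K\log_2h$, $T\ge2hJ$, $d=h^{K+2}$, and $X_t=\mathbb R^d$. There exist a set $\Omega$, a finite family of laws on $\Omega$, and convex, $2$-Lipschitz, $h$-smooth functions $g(\cdot,\omega)$ with the following property.*

*Let $H$ be a differentiable convex function that equals $\frac12|\theta|^2$ for $|\theta|\le2$, and let $f=g+\frac4hH$. Then (2.1) has a solution of norm $1$ for each law in the family. Every algorithm that makes fewer than $(T/(2hJ))^K$ calls before its first decision has, for some law in the family, error greater than $2^{-32J/h}/(2h)$.*

## 4. Extension to non-strongly convex problems

For the class $\mathrm C(G,L,R)$, we set
$$\Lambda_0=\frac{GR}\epsilon,\qquad\chi_0=\min\Big\{\Lambda_0,\ R\sqrt{L/\epsilon}\Big\},$$
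and we assume $\chi_0\ge1$. As in [14], the upper bound follows by quadratic regularization.

**Theorem 4.1.** *Let $N=\lceil17\chi_0\log_2(2\Lambda_0/\chi_0)\rceil$ and $M=\lceil20N\Lambda_0^2\rceil$. For $\mathrm C(G,L,R)$, we have $\mathsf S(T)\le(1+MT)^N$. In particular, $N=\lceil17GR/\epsilon\rceil$ if $L=\infty$.*

*Proof.* Apply Theorem 3.2 with $g=f$, $\mu=\epsilon/R^2$, and accuracy $\epsilon/2$. The expected unregularized cost of the output is at most
$$E(\boldsymbol\theta^*)+\frac\mu2R^2+\frac\epsilon2=E(\boldsymbol\theta^*)+\epsilon.$$
Here $\Lambda=\sqrt2\Lambda_0$ and $\chi_0\le\chi\le\sqrt2\chi_0$. Hence
$$8\Phi\le8\sqrt2\,\chi_0\Big(\log_2\frac{2\Lambda_0}{\chi_0}+\frac12\Big)\le17\chi_0\log_2\frac{2\Lambda_0}{\chi_0}.\qquad∎$$

**Theorem 4.2.** *Suppose that $\chi_0\ge384$, $K:=\lfloor\chi_0/(1536\log_2\chi_0)\rfloor\ge1$, and $T\ge\chi_0^2$. Every algorithm with error at most $\epsilon$ on $\mathrm C(G,L,R)$ makes, in the worst case, at least $(T/\chi_0^2)^K$ calls before its first decision. This holds already for unconstrained problems with $d$ independent of $T$.*

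*Proof.* Let $h$ be the power of two in $(\chi_0/24,\chi_0/12]$. Then $h\ge32$, $J\le\chi_0/768<h/32$, and $2hJ\le\chi_0^2$.

In Proposition 3.5, take $H(\theta)=2|\theta|-2$ for $|\theta|>2$. Then $f$ is $3$-Lipschitz and $2h$-smooth, and the error threshold is at least $1/(4h)$.

Now consider the cost $4h\epsilon f(\theta/R,\omega)$. Its Lipschitz constant is at most $12h\epsilon/R\le G$, and its smoothness constant is at most $8h^2\epsilon/R^2\le L$. It has an optimal policy of norm $R$, and its error threshold is at least $\epsilon$. ∎

## 5. Comparison with existing algorithms and complexity theory

Table 1 lists the horizon exponents as $\epsilon\to0$ with the other parameters fixed.

| Cost | Upper bound | Lower bound |
|---|---|---|
| Coupling of consecutive stages [21] | $1$ | – |
| Packing with sparse columns [2] | $1$ | – |
| Nonsmooth, convex | $O(\epsilon^{-1})$ | $\Omega(\epsilon^{-1}/\log\frac1\epsilon)$ |
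| Smooth, convex | $O(\epsilon^{-1/2}\log\frac1\epsilon)$ | $\Omega(\epsilon^{-1/2}/\log\frac1\epsilon)$ |
| Nonsmooth, strongly convex | $O(\epsilon^{-1/2})$ | $\Omega(\epsilon^{-1/2}/\log\frac1\epsilon)$ |
| Smooth, strongly convex, $\kappa\ge4096$ | $O(\sqrt\kappa\log\frac1\epsilon)$ | $\Omega(\frac{\sqrt\kappa}{\log\kappa}\log\frac1\epsilon)$ |

*Table 1. Exponent of $T$ in the total number of calls. The last four rows allow arbitrary coupling between stages and are proved here.*

Up to logarithms, the last four rows are the round complexities of distributed convex optimization [1]. Lower bounds on rounds do not imply our results. For instance, the method of [21] performs many iterations without raising the exponent of $T$.

The recursive evaluation in Theorem 3.2 is taken from [2, 21]. Related recursions appear in optimal stopping [5] and in the conversion of distributed algorithms into local ones [15]. Acceleration is also used in [21] for smooth costs and in [2] for a smoothed packing penalty. The dual formulation provides it for arbitrary nonsmooth costs.

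Dualizing nonanticipativity goes back to Rockafellar and Wets [17]. We use the form of the dual problem in [14], together with the predualization that [14] adopts from [9, 10]. In place of FISTA, we use an estimate-sequence method [11, 20] with inexact gradients [4], because it controls the primal objective directly.

The earlier lower bounds known to us are of a different kind. The bound in [16] is specific to sample average approximation, and the bound in [7] concerns processes whose transitions depend on the actions. Our construction borrows two standard tools: secret sharing by random linear codes [3, 12] and smooth convex interpolation [19]. The required cases of both are proved below.

## 6. Mathematical theory

We use the following standard facts [6, 13]. The conjugate of an $L$-smooth convex function is $L^{-1}$-strongly convex, and the conjugate of a proper closed $\mu$-strongly convex function is $\mu^{-1}$-smooth. If $\phi$ is convex and Lipschitz, its Moreau envelope $\min_u\{\phi(u)+\frac h2|\theta-u|^2\}$ is convex and $h$-smooth, with the same Lipschitz bound. The gradient of the envelope at $\theta$ is $\xi$ whenever $\xi\in\partial\phi(\theta-\xi/h)$.

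### 6.1. Dual formulation

For a problem in $\mathrm{SC}(G,L,\mu)$, let $g^*$ be the conjugate of $g$ in its first argument. The dual cost is $E_{\mathrm d}=F_{\mathrm d}+G_{\mathrm d}$, where
$$F_{\mathrm d}(\boldsymbol\xi)=\max_{\boldsymbol\theta\in\mathcal A}\Big\{-\langle\boldsymbol\xi,\boldsymbol\theta\rangle-\frac\mu2\|\boldsymbol\theta\|^2\Big\},\qquad G_{\mathrm d}(\boldsymbol\xi)=\mathbb E\,g^*(\boldsymbol\xi(\omega),\omega).$$
Without constraints, $F_{\mathrm d}(\boldsymbol\xi)=\frac1{2\mu}\|\Pi\boldsymbol\xi\|^2$. This is the dual problem of [14], with $\Pi$ in place of the average over clients. The Fenchel–Young inequality gives
$$E_{\mathrm d}(\boldsymbol\xi)\ge-\min_{\mathcal A}E,\qquad\boldsymbol\xi\in\mathcal H.\tag{6.1}$$

Let $\boldsymbol v^{(n)}$ be the exact vectors in Step 4, and set $\boldsymbol v^{(0)}=\boldsymbol\xi^{(0)}=\mathbf 0$. Define $\boldsymbol\eta^{(n)}$ and $\boldsymbol\xi^{(n)}$ by Steps 2 and 5 with the hats removed. Put
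$$\delta_n=\frac1\mu\|\tilde{\boldsymbol\eta}^{(n)}-\Pi\boldsymbol\eta^{(n)}\|^2.$$

**Lemma 6.1.** *For every realization of the samples,*
$$E(\bar{\boldsymbol\theta}^{(N)})-\min_{\mathcal A}E\le\frac{G^2}{\mu A_N}+\sum_{n=1}^N\delta_n.$$

*Proof.* Define
$$E_{\mathrm d}^n(\boldsymbol\xi)=-\langle\boldsymbol\xi,\boldsymbol\theta^{(n)}\rangle-\frac\mu2\|\boldsymbol\theta^{(n)}\|^2+G_{\mathrm d}(\boldsymbol\xi),\qquad\psi_n(\boldsymbol\xi)=\frac1\mu\|\boldsymbol\xi\|^2+\sum_{i=1}^n\alpha_iE^i_{\mathrm d}(\boldsymbol\xi).$$
Since $\tilde{\boldsymbol\eta}^{(n)}$ is nonanticipative, $\boldsymbol\theta^{(n)}$ attains the maximum that defines $F_{\mathrm d}(\tilde{\boldsymbol\eta}^{(n)})$. Moreover, $F_{\mathrm d}$ is $\mu^{-1}$-smooth and $F_{\mathrm d}=F_{\mathrm d}\circ\Pi$. Therefore
$$E^n_{\mathrm d}(\boldsymbol\xi)\le E_{\mathrm d}(\boldsymbol\xi)\le E^n_{\mathrm d}(\boldsymbol\xi)+\frac1{2\mu}\|\Pi\boldsymbol\xi-\tilde{\boldsymbol\eta}^{(n)}\|^2\le E^n_{\mathrm d}(\boldsymbol\xi)+\frac1\mu\|\boldsymbol\xi-\boldsymbol\eta^{(n)}\|^2+\delta_n.\tag{6.2}$$

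We have $A_n\bar{\boldsymbol\theta}^{(n)}=\sum_{i\le n}\alpha_i\boldsymbol\theta^{(i)}$. Hence the optimality condition for $\psi_n$, $n\ge1$, reads $\bar\theta^{(n)}-\xi/\nu_n\in\partial g^*(\xi)$ in each scenario. This is equivalent to the optimality condition of (3.1), so $\boldsymbol v^{(n)}$ minimizes $\psi_n$. The same is true for $n=0$.

We claim that
$$A_nE_{\mathrm d}(\boldsymbol\xi^{(n)})\le\min\psi_n+\sum_{i=1}^nA_i\delta_i,\tag{6.3}$$
where terms with the factor $A_0$ are read as zero. The case $n=0$ is trivial. By Step 1, $\psi_{n-1}$ is strongly convex with modulus $\frac2\mu+\frac{A_{n-1}}L=\frac{2\alpha_n^2}{\mu A_n}$. The induction hypothesis and the first inequality in (6.2) then give
$$\begin{aligned}\min\psi_n+\sum_{i<n}A_i\delta_i&\ge A_{n-1}E^n_{\mathrm d}(\boldsymbol\xi^{(n-1)})+\alpha_nE^n_{\mathrm d}(\boldsymbol v^{(n)})+\frac{\alpha_n^2}{\mu A_n}\|\boldsymbol v^{(n)}-\boldsymbol v^{(n-1)}\|^2\\&\ge A_n\Big(E^n_{\mathrm d}(\boldsymbol\xi^{(n)})+\frac1\mu\|\boldsymbol\xi^{(n)}-\boldsymbol\eta^{(n)}\|^2\Big).\end{aligned}$$
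The second line uses convexity and $\boldsymbol\xi^{(n)}-\boldsymbol\eta^{(n)}=\beta_n(\boldsymbol v^{(n)}-\boldsymbol v^{(n-1)})$. The upper bound in (6.2) now yields (6.3).

Finally, choose $\boldsymbol p(\omega)\in\partial g(\bar\theta^{(N)}(\omega),\omega)$. Equality in the Fenchel–Young inequality and convexity of $\|\cdot\|^2$ give
$$\min\psi_N\le\psi_N(\boldsymbol p)\le\frac{G^2}\mu-A_NE(\bar{\boldsymbol\theta}^{(N)}).$$
We combine this with (6.1), (6.3), and $A_i\le A_N$. ∎

### 6.2. Proof of Theorem 3.2

*Accuracy.* Condition on the samples of all rounds before round $n$. They determine $\hat{\boldsymbol\eta}^{(n)}$ and $\boldsymbol\eta^{(n)}$. The estimator $\tilde{\boldsymbol\eta}^{(n)}$ then has mean $\Pi\hat{\boldsymbol\eta}^{(n)}$. Summing over stages and histories, its variance in $\mathcal H$ is at most $\|\hat{\boldsymbol\eta}^{(n)}\|^2/M\le G^2/M$.

The element $\hat{\boldsymbol\eta}^{(n)}-\boldsymbol\eta^{(n)}$ is a convex combination of local errors, so its squared norm is at most $4G^2/M$ by Proposition 3.1. Thus $\mathbb E\delta_n\le5G^2/(\mu M)$. By Lemma 6.1, the error is at most
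$$\epsilon\Lambda^2\Big(\frac1{A_N}+\frac{5N}M\Big).$$
It remains to show that $A_N\ge2\Lambda^2$. We have
$$\sqrt{A_n}-\sqrt{A_{n-1}}\ge\frac{\alpha_n}{2\sqrt{A_n}}=\frac12\sqrt{1+\frac{A_{n-1}}{2\kappa}}\ge\frac14\Big(1+\sqrt{\frac{A_{n-1}}\kappa}\Big).$$
If $\chi=\Lambda$, then $\Phi=\Lambda$ and $\sqrt{A_N}\ge N/4\ge2\Lambda$. If $\chi=\sqrt\kappa$, then
$$1+\frac{\sqrt{A_N}}\chi\ge\Big(1+\frac1{4\chi}\Big)^N\ge2^{N/(4\chi)}\ge\Big(\frac{2\Lambda}\chi\Big)^2\ge1+\frac{3\Lambda}\chi.$$
Both cases give the required bound.

*Number of calls.* We draw the samples for a round and a history when they are first needed, and we store them. This does not change the law of the decisions.

Let $C_n$ be the largest number of calls needed to compute $\theta_t^{(1)},\dots,\theta_t^{(n)}$ at one history, with $C_0=0$. The vector $\hat\eta^{(n)}(\omega)$ is determined by the first $n-1$ iterates at the $T$ histories of $\omega$, through at most $N$ local solves. Hence
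$$C_n\le C_{n-1}+M(1+TC_{n-1}),\qquad\text{that is,}\qquad1+TC_n\le(1+MT)(1+TC_{n-1}).$$
The true scenario has $T$ histories, so the total is at most $TC_N\le(1+MT)^N$. ∎

### 6.3. A family of scenario trees

We turn to Proposition 3.5. Set
$$m=2\log_2h,\qquad B=\Big\lfloor\frac{T-2}J\Big\rfloor,\qquad\tau=\Big\lfloor\frac B{2h}\Big\rfloor,\qquad n_k=Bh^k.$$
Then $J=Km$, $B\ge1$, and $\tau+2\ge T/(2hJ)$. Let $\mathbb F$ be the field with $h^2=2^m$ elements. We divide the coordinates of $\mathbb F^{n_k}$ into $B$ *windows* of $h^k$ coordinates each.

The construction has $K$ levels. Each level encodes the current state and then masks the codeword, one window after another. The result is the state for the next level. To undo one level, an algorithm will have to compare scenarios that branch in more than $\tau$ different windows.

**Lemma 6.2.** *For each $k\ge1$, there is a linear map $\mathcal C_k:\mathbb F^{n_{k-1}}\times\mathbb F^{n_{k-1}}\to\mathbb F^{n_k}$ such that:*

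*(a) if $(y,z)\ne0$, then at most a fraction $5/h$ of the entries of $\mathcal C_k(y,z)$ vanish;*

*(b) for fixed $y$ and uniform $z$, the entries of $\mathcal C_k(y,z)$ in any $\tau$ windows are jointly uniform.*

*Proof.* Write $n=n_{k-1}\ge B$, and choose the matrix of $\mathcal C_k$ uniformly at random. For fixed $(y,z)\ne0$, the number $Z$ of zero entries is binomial with parameters $hn$ and $h^{-2}$. Hence $\mathbb Eh^Z\le e^n$, and $\Pr(Z>5n)\le(e/h^5)^n$. There are $h^{4n}$ inputs, so (a) fails with probability at most $(e/h)^n<1/2$.

Any $\tau$ windows contain at most $n/2$ rows. The parts of these rows that act on $z$ are linearly dependent with probability at most $|\mathbb F|^{n/2}|\mathbb F|^{-n}=h^{-n}$. There are at most $2^B\le2^n$ sets of windows, so (b) fails with probability at most $(2/h)^n<1/2$. ∎

**Stages.** We index the stages $2,\dots,BJ+1$ lexicographically by triples $t=(k,i,j)$, with level $1\le k\le K$, window $1\le i\le B$, and step $1\le j\le m$. These stages are called *active*.

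At an active stage, the observation $\omega_t$ is a *direction* $r_t\in\mathbb F$. Independently for each $(k,i)$, the directions $r_{k,i,1},\dots,r_{k,i,m}$ form a uniformly random ordered basis of $\mathbb F$ over $\mathbb F_2$. Given the past, $r_t$ is thus uniform on the complement $U_t$ of the span of the preceding vectors of its basis. Note that
$$0\notin U_t,\qquad\#U_t\ge h^2/2.\tag{6.4}$$
A *path* $r$ is a possible sequence of all directions. The remaining observations are constant, except for $\omega_T\in\mathbb F^{n_K}$. We let $\Omega$ be the set of all pairs $(r,\omega_T)$.

**Traces.** A *trace* $s$ consists of a secret $a\in\mathbb F$, vectors $z_k\in\mathbb F^{n_{k-1}}$ for $1\le k\le K$, and vectors $\sigma_t\in\{0,1\}^{h^k}$ for the active stages $t=(k,i,j)$. Along a path $r$, it generates *labels* $b_{k,i,j}\in\mathbb F^{h^k}$ and *states* $y_k\in\mathbb F^{n_k}$. We start from $y_0=(a,0,\dots,0)$ and set
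$$(b_{k,i,1})_{i=1}^B=\mathcal C_k(y_{k-1},z_k),\qquad b_{k,i,j+1}=b_{k,i,j}+r_{k,i,j}\,\sigma_{k,i,j},\qquad y_k=(b_{k,i,m+1})_{i=1}^B.\tag{6.5}$$

**Laws.** A *table* specifies:

- one secret $a$;
- a value of $z_k$ for every sequence of directions of the levels before $k$;
- a value of $\sigma_t$ for every sequence of directions up to and including $r_t$.

A table thus assigns a trace $s(r)$ to each path $r$. It defines a law on $\Omega$: draw $r$ as above, and let $\omega_T$ be the final state $y_K$ of $s(r)$. These laws form the family in Proposition 3.5. For a fixed table, the label $b_t$ depends only on the directions before stage $t$.

### 6.4. Costs with prescribed control variates

Put
$$\gamma=\frac8h,\qquad W=(1-2\gamma)^J,\qquad w_\ell=2\gamma(1-2\gamma)^{J-\ell}\quad(0\le\ell\le J).$$
Then $W+\sum_{\ell=1}^Jw_\ell=1$ and $w_0=2\gamma W$. The *layer* of a stage $t=(k,i,j)$ is $\ell=(k-1)m+j$. The labels of this layer have $n_k$ entries in total.

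Let $(e_b)_{b\in\mathbb F}$ be the standard basis of $\mathbb R^{\mathbb F}$. For a trace $s$ along a path $r$, we define a decision vector $x^s$ and a control variate $\zeta^s$. We set $x_1^s=\sqrt We_a$, and at an active stage we set
$$x^s_t=\sqrt{\frac{w_\ell}{n_k}}\Big(e_{b_t(\iota)}\Big)_{\iota=1}^{h^k},\qquad\zeta^s_t=\sqrt{\frac{w_\ell}{n_k}}\Big(\frac1{\#U_t}\sum_{u\in U_t}e_{b_t(\iota)+u}-e_{b_t(\iota)+r_t}\Big)_{\iota=1}^{h^k}.\tag{6.6}$$
All other blocks are zero, and each block is padded with zeros to dimension $d=h^{K+2}$.

**Lemma 6.3.** *We have $|x^s|=1$ and $|\zeta^s|\le1$. Let $s,s'$ be traces along the same path with the same final state, and let $D=|x^s-x^{s'}|$. Then*
$$|\zeta^s-\zeta^{s'}|^2\le2D^2,\qquad\langle\zeta^s,x^{s'}-x^s\rangle\le-\frac\gamma2D^2.$$

*Proof.* Before scaling, each of the $h^k$ vectors forming $\zeta_t^s$ has squared norm $1-1/\#U_t$. This and the normalization of the weights give the two norm bounds.

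For $1\le\ell\le J$, let $p_\ell$ be the fraction of label entries in layer $\ell$ at which $s$ and $s'$ differ. Let $c_\ell\le p_\ell$ be the fraction at which they differ by exactly the direction $r_t$ of the corresponding stage. Put $p_0=\mathbf 1[a\ne a']$ and $p_{J+1}=0$. Then
$$D^2=2\Big(Wp_0+\sum_{\ell=1}^Jw_\ell p_\ell\Big),\qquad|\zeta^s-\zeta^{s'}|^2\le4\sum_{\ell=1}^Jw_\ell p_\ell\le2D^2.$$
By (6.4) and (6.6), we have $\langle\zeta^s,x^s\rangle=0$ and
$$-\langle\zeta^s,x^{s'}\rangle\ge\sum_{\ell=1}^Jw_\ell\Big(c_\ell-\frac2{h^2}p_\ell\Big).\tag{6.7}$$

Since $\mathbb F$ has characteristic two, two entries whose difference is not in $\{0,r_t\}$ still differ after the masking step in (6.5). For $j<m$, this gives $p_{\ell+1}\ge p_\ell-c_\ell$. If $j=m$ and $p_\ell>c_\ell$, it gives $y_k\ne y_k'$. This is excluded for $k=K$, and it implies $p_{\ell+1}\ge1-5/h$ for $k<K$ by Lemma 6.2(a). In all cases,
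$$p_{\ell+1}\ge\Big(1-\frac5h\Big)(p_\ell-c_\ell)\ge\Big(1-\frac5h\Big)p_\ell-c_\ell.$$
We insert this into (6.7), and use $5/h+2/h^2\le\gamma$ and $w_{\ell-1}=(1-2\gamma)w_\ell$. The result is
$$-\langle\zeta^s,x^{s'}\rangle\ge\sum_{\ell=1}^Jw_\ell\big((1-\gamma)p_\ell-p_{\ell+1}\big)=\gamma\sum_{\ell=1}^Jw_\ell p_\ell+2\gamma Wp_1.$$
Lemma 6.2(a) also gives $p_1\ge p_0/2$. Hence the right-hand side is at least $\gamma D^2/2$. ∎

For a scenario $\omega=(r,\omega_T)$, let $\Sigma(\omega)$ be the set of all traces whose final state along $r$ is $\omega_T$. It is nonempty, because the directions in each window form a basis.

**Lemma 6.4.** *For each $\omega\in\Omega$, there is a convex, $2$-Lipschitz, $h$-smooth function $g(\cdot,\omega)$ such that*
$$\nabla g(x^s,\omega)=\zeta^s-\frac4hx^s\qquad\text{for all }s\in\Sigma(\omega).$$

*Proof.* Write $\xi^s=\zeta^s-\frac4hx^s$, so that $|\xi^s|\le2$. Let $s,s'\in\Sigma(\omega)$. Lemma 6.3 and the identity $\langle x^s,x^s-x^{s'}\rangle=D^2/2$ give
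$$|\xi^s-\xi^{s'}|\le2D,\qquad\langle\xi^s,x^{s'}-x^s\rangle\le-\frac2hD^2.$$
Define
$$\phi(u)=\max_{s\in\Sigma(\omega)}\Big\{\langle\xi^s,u-x^s\rangle+\frac{|\xi^s|^2}{2h}\Big\},\qquad g(\theta,\omega)=\min_u\Big\{\phi(u)+\frac h2|\theta-u|^2\Big\}.$$
Then $g(\cdot,\omega)$ has the stated regularity. At $u=x^{s'}-\xi^{s'}/h$, the affine piece indexed by $s$ minus the piece indexed by $s'$ equals
$$\langle\xi^s,x^{s'}-x^s\rangle+\frac1{2h}|\xi^s-\xi^{s'}|^2\le0.$$
Thus $\xi^{s'}\in\partial\phi(x^{s'}-\xi^{s'}/h)$, and so $\nabla g(x^{s'},\omega)=\xi^{s'}$. ∎

The function $g$ does not depend on the table, so it may be disclosed to the algorithm.

### 6.5. Few scenarios reveal nothing

**Lemma 6.5.** *Choose all entries of the table independently and uniformly. For every fixed set $Q$ of fewer than $(\tau+2)^K$ paths, the vector of final states of the paths in $Q$ is independent of the secret $a$.*

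*Proof.* A *node of level $k$* is a sequence of directions for the levels $1,\dots,k$. For such a node $u$, let $Q_u$ be the set of paths in $Q$ that extend it. Their final states are determined by the state $y_k$ at $u$ and by the table entries of levels greater than $k$ attached to $u$ and its extensions.

We prove the following by downward induction on $k$: *if $\#Q_u<(\tau+2)^{K-k}$, then the joint law of these final states is the same for every value of the state at $u$.* For $k=K$, the set $Q_u$ is empty. The case $k=0$ is the lemma.

Let $u$ have level $k-1$ and state $y$, with $\#Q_u<(\tau+2)^{K-k+1}$. Call an extension $u'$ of level $k$ *heavy* if $\#Q_{u'}\ge(\tau+2)^{K-k}$. There are at most $\tau+1$ heavy nodes.

Given all states of level $k$, the final states below different nodes are independent, and their law below a node depends only on its state. For a node that is not heavy, this law is fixed by the induction hypothesis. It therefore suffices to show that the joint law of the states at the heavy nodes does not depend on $y$.

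The prefix tree of the heavy nodes has at most $\tau$ branching vertices. Call a window $i$ *exposed* if two heavy nodes first differ at a stage $(k,i,j)$. At most $\tau$ windows are exposed. By (6.5), the part of a state in window $i$ is
$$b_{k,i,1}+\sum_{j=1}^mr_{k,i,j}\,\sigma_{k,i,j}.\tag{6.8}$$
The sum over $j$ is uniform on $\mathbb F^{h^k}$, since the directions form a basis.

Suppose that window $i$ is not exposed. Then any two heavy nodes either agree through stage $(k,i,m)$ or differ before stage $(k,i,1)$. In the first case, their values of (6.8) coincide. In the second case, they use disjoint table entries for all $\sigma_{k,i,j}$. Hence each class of agreeing nodes receives one independent uniform vector in this window. This remains true, independently over the unexposed windows, after conditioning on $z_k$ and on the entries $\sigma$ of the exposed windows.

The parts in the exposed windows are determined by those entries $\sigma$ and by the restriction of $\mathcal C_k(y,z_k)$ to at most $\tau$ windows. By Lemma 6.2(b), their joint law does not depend on $y$. This completes the induction. ∎

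### 6.6. Proofs of Proposition 3.5 and Theorem 3.3

*Proof of Proposition 3.5.* Fix a table, and let $\boldsymbol x(\omega)=x^{s(r)}$ and $\boldsymbol\zeta(\omega)=\zeta^{s(r)}$. Given $\omega_{<t}$, the label $b_t$ is fixed and $r_t$ is uniform on $U_t$. By (6.6), $\boldsymbol x$ is therefore nonanticipative and $\Pi\boldsymbol\zeta=\mathbf 0$. Since $s(r)\in\Sigma(\omega)$ almost surely, Lemma 6.4 gives $\nabla f(\boldsymbol x(\omega),\omega)=\boldsymbol\zeta(\omega)$.

For $|x|=1$ and all $\theta$, we have
$$H(\theta)-H(x)-\langle x,\theta-x\rangle\ge\tfrac12\min\{1,|\theta-x|^2\}.$$
This is an identity for $|\theta-x|\le1$, and it extends along rays by convexity. For every $\boldsymbol\theta\in\mathcal A$, we have $\langle\boldsymbol\zeta,\boldsymbol\theta-\boldsymbol x\rangle=0$, and hence
$$E(\boldsymbol\theta)-E(\boldsymbol x)\ge\frac2h\min\{1,|\theta_1-\sqrt We_a|^2\}.\tag{6.9}$$
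In particular, $\boldsymbol x$ is a solution of norm $1$.

Now draw the table uniformly. A call completes a history to a path, according to a law that does not depend on the table, and reports the final state of that path. Fix the random seeds of the algorithm and of the path sampling. For each table, the algorithm then defines a nonanticipative policy, to which (6.9) applies.

Each possible transcript before the first decision is an event of the following form: a given set of fewer than $(\tau+2)^K$ paths has given final states. By Lemma 6.5, each such event is independent of $a$. Thus $\theta_1$ is independent of $a$.

The points $\sqrt We_a$ have mutual distance $\sqrt{2W}$. For given $\theta_1$, at most one $a\in\mathbb F$ therefore satisfies $|\theta_1-\sqrt We_a|^2<W/2$. By (6.9), the error averaged over tables and seeds is at least
$$\frac2h\Big(1-\frac1{h^2}\Big)\frac W2>\frac W{2h}.$$
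Finally, $W=(1-16/h)^J\ge2^{-32J/h}$, since $1-x\ge4^{-x}$ on $[0,\frac12]$. Some table therefore has the stated error. ∎

*Proof of Theorem 3.3.* Let $h$ be the power of two in $(\chi/4,\chi/2]$, so that $h\ge32$. Put $Y=2\Lambda/\chi\ge2$. Then
$$J\le\frac\Phi{128}<\frac h{32}\log_2Y,\qquad2hJ\le\Phi^2,\qquad d=h^22^{J/2}\le\chi^22^{\Phi/256}.$$
Apply Proposition 3.5 with $H=\frac12|\cdot|^2$, and replace $f$ by
$$\frac{G^2}{\mu h}\,f\Big(\frac{\mu h}{2G}\,\theta,\ \omega\Big).$$
The quadratic term becomes $\frac\mu2|\theta|^2$. The remaining term is $G$-Lipschitz, and its smoothness constant is at most $\mu h^2/4\le L$. Since $\Lambda/h\ge Y$, the error threshold becomes
$$\frac{G^2}{2\mu h^2}\,2^{-32J/h}\ge\frac{\epsilon\Lambda^2}{2h^2Y}\ge\frac{\epsilon Y}2\ge\epsilon.$$
An algorithm with error at most $\epsilon$ must therefore make at least $(T/(2hJ))^K\ge(T/\Phi^2)^K$ calls before its first decision. ∎

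## 7. Conclusion

At fixed accuracy, the scenario complexity of convex multistage stochastic programming is polynomial in the horizon, even when the cost couples all stages. The degree of the polynomial is unbounded as $\epsilon\to0$, and up to logarithms it equals the communication complexity of the corresponding federated problem. The horizon-independent guarantees of [2, 21] therefore cannot be extended to general convex costs.

### 7.1. Limitations and future works

The exponent is determined up to a constant factor only for smooth, strongly convex costs with a fixed $\kappa\ge4096$. Otherwise a factor $O(\log\chi)$ or $O(\log\chi_0)$ remains, and regularization adds another logarithm for smooth convex costs. The first factor arises because each level of the construction takes $2\log_2h$ masking steps. We do not know which of the two bounds can be improved.

The numerical constants have not been optimized. DualMSP serves to establish the exponent, and we make no claim about its practical performance. It would be useful to know which forms of coupling, beyond those of [2, 21], keep the horizon exponent bounded.
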